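# Which Geometries Can Inner Products Replace? A Trichotomy for the Dimension of Graph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which non-Euclidean geometries used in graph embedding can be replaced by inner product models of small dimension. For every simply connected solvable Lie group with a left-invariant Riemannian metric, and hence for every simply connected homogeneous manifold of nonpositive curvature, we prove a trichotomy. The dimension needed to reproduce the distances among $n$ points with small relative error is bounded, of order $\log n$, or at least a power of $n$. A commutator condition decides which case occurs. Hyperbolic spaces and their products are logarithmic, even when the negative distance is not conditionally positive definite. Irreducible symmetric spaces of higher rank and multivariate Gaussians with the Fisher–Rao metric require a power of $n$, whatever bias terms or negative directions are used. For $3\times3$ positive definite matrices the exact exponent is $1/2$.

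## 1 INTRODUCTION

Graph embedding (GE) represents each node by a feature vector and scores pairs of nodes by a similarity function. The usual similarity is the inner product. Many methods instead use the negative distance of a curved space, such as hyperbolic space (Nickel and Kiela, 2017), a product of constant-curvature spaces (Gu et al., 2019), or a space of matrices (López et al., 2021a,b).

Okuno, Kim and Shimodaira (2019) proposed to avoid this choice of geometry by enriching the inner product. Their shifted inner product similarity (SIPS) approximates every conditionally positive definite (CPD) similarity, including the negative Poincaré distance. Their inner product difference similarity (IPDS), developed further by Kim et al. (2019), approximates every kernel dominated by a positive definite (PD) kernel. However, these theorems fix a compact domain and let the dimension grow. The benefit of curvature appears on large domains, so they leave open whether an inner product can replace a geometry *without a much larger dimension*.

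Some neighboring results are known. For CPD similarities, the lemma of Johnson and Lindenstrauss (1984) gives logarithmic dimension. Deng et al. (2025) extend random projection to indefinite inner products, with an error that depends on how non-Euclidean the data are. Muravya et al. (2026) study relative-error representations of finite metrics in pseudo-Euclidean spaces. Our question is different in that one finite-dimensional geometry is fixed while the number of points grows.

The closest ideas come from harmonic analysis. Ozawa (2008) factorizes functions of the distance on hyperbolic groups. Lafforgue (2008) and Lafforgue and de la Salle (2011) use point–line incidences to prove rigidity of such factorizations for $\mathrm{SL}_3$. Their estimate underlies the lower bound for $3\times3$ matrices in Section 5. Hatami et al. (2020) found a related obstruction in communication complexity. We identify an obstruction that needs neither semisimplicity nor rotational symmetry, and we prove that it is the only one.

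This paper makes three contributions.

1. We prove that when two suitable directions of a geometry fail to commute, every inner product model needs dimension $n^{c}$.
2. We prove that in all other cases IPDS needs dimension $O(\log n)$, and we identify when a constant suffices.
3. For $m\times m$ positive definite matrices we prove the lower exponent $1-1/(m-1)$, with a matching upper bound for $m=3$.

## 2 BACKGROUND

Let $Y$ be a finite subset of a metric space $(\mathcal Y,d)$. We regard $Y$ as the nodes of a graph that has been embedded in $\mathcal Y$. An IPDS of dimension $K=K_++K_-$ is
$$h(x,y)=\langle \mathbf f(x),\mathbf f(y)\rangle-\langle \mathbf r(x),\mathbf r(y)\rangle,\qquad \mathbf f:Y\to\mathbb R^{K_+},\quad \mathbf r:Y\to\mathbb R^{K_-}.$$
The feature maps are arbitrary, as they are for 1-hot inputs. These models are exactly the symmetric matrices of rank at most $K$.

**Definition 2.1.** $K_{\mathcal Y}(n,\eta)$ is the least $K$ such that every $Y\subset\mathcal Y$ with $|Y|\le n$ admits an IPDS $h$ of dimension $K$ satisfying
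$$|h(x,y)+d(x,y)|\le\eta\,d(x,y)\qquad(x,y\in Y).\tag{1}$$

Bias terms add at most 2 to the rank. Symmetrizing a model with two different encoders at most doubles the rank and preserves (1). Our lower bounds therefore cover all these models, with neural networks of any size.

If $-d$ is CPD, then $\sqrt d$ is a Hilbert distance, and random projection gives (1) with a SIPS of dimension $O(\eta^{-2}\log n)$. This covers real and complex hyperbolic spaces, but not quaternionic ones (Faraut and Harzallah, 1974). To go beyond CPD similarities, we use the following norm.

**Definition 2.2.** For a kernel $k$, not necessarily symmetric, $\gamma_2(k)$ is the least $\Gamma$ such that $k(x,y)=\langle\mathbf a(x),\mathbf b(y)\rangle$ with $\|\mathbf a(x)\|^2,\|\mathbf b(y)\|^2\le\Gamma$.

For symmetric $k$, this equals the least value of $\max_xg(x,x)$ over kernels $g$ with $g\pm k$ PD. It thus quantifies the domination condition of Okuno et al. (2019). We use three standard facts (Linial et al., 2007; Lee and Shraibman, 2009).

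- **(F-1)** $\gamma_2$ is a norm and is submultiplicative under entrywise products. Repeating or deleting rows and columns does not increase it.
- **(F-2)** If each row has at most $D$ nonzero entries, then $\gamma_2(k)\le\sqrt D\,\|k\|_\infty$.
- **(F-3)** $\gamma_2(k)\le\sqrt{\operatorname{rank}k}\,\|k\|_\infty$.

Throughout, $c,C>0$ depend only on the geometry and may change from line to line. An $r$-net is a maximal $r$-separated set.

## 3 SOLVABLE GEOMETRIES

### 3.1 Weights and Types

**Definition 3.1.** A *solvable geometry* is a connected, simply connected solvable Lie group $G$ with a left-invariant Riemannian metric.

Every simply connected homogeneous manifold of nonpositive curvature is isometric to such a group (Wolf, 1964; Heintze, 1974). We write $|g|=d(1,g)$, $\mathfrak g$ for the Lie algebra, and $\mathfrak g'=[\mathfrak g,\mathfrak g]$.

We recall some structure theory (Bourbaki, 2005, Chapter VII). By Lie's theorem, the maps $\operatorname{ad}X$ are simultaneously triangular over $\mathbb C$. The real parts of the diagonal entries are linear functionals vanishing on $\mathfrak g'$, and we call them *weights*. A Cartan subalgebra $\mathfrak h$ satisfies $\mathfrak g=\mathfrak h+\mathfrak g'$ and gives a decomposition
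$$\mathfrak g=\bigoplus_\alpha\mathfrak g_\alpha,\qquad[\mathfrak g_\alpha,\mathfrak g_\beta]\subset\mathfrak g_{\alpha+\beta}.$$
Here $\mathfrak h\subset\mathfrak g_0$, and for $H\in\mathfrak h$ the eigenvalues of $\operatorname{ad}H$ on $\mathfrak g_\alpha$ have real part $\alpha(H)$. For $\alpha\ne0$, the space $\mathfrak g_\alpha$ lies in the nilpotent algebra $\mathfrak g'$. Cartan subalgebras are conjugate by inner automorphisms, which fix the weights. The next definition is therefore independent of $\mathfrak h$.

**Definition 3.2.** A solvable geometry is of

- **type I** if it has no nonzero weight;
- **type II** if it has a nonzero weight, and $[\mathfrak g_\alpha,\mathfrak g_\beta]=0$ whenever $\alpha,\beta$ are nonzero weights that are not positive multiples of each other;
- **type III** otherwise.

In type III, some $H$ contracts one direction and expands another, and these two directions do not commute.

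### 3.2 Examples

**Example 3.1 (Hyperbolic spaces and products).** Euclidean spaces and nilpotent groups are of type I. Real, complex, quaternionic and octonionic hyperbolic spaces have nonzero weights $\alpha$ and possibly $2\alpha$, so they are of type II. So are their products with each other and with Euclidean spaces.

**Example 3.2 (Higher rank).** A symmetric space of noncompact type is a solvable geometry through the Iwasawa decomposition, and its nonzero weights are the positive restricted roots. If it is irreducible of rank at least 2, two adjacent simple roots have noncommuting root spaces. It is then of type III. This includes the Siegel spaces of degree at least 2.

**Example 3.3 (Matrices and Gaussians).** Let $\mathrm{SPD}_m$ be the space of real $m\times m$ symmetric positive definite matrices, with
$$d(P,Q)^2=\sum_i\log^2\lambda_i(P^{-1}Q).$$
Upper triangular matrices with positive diagonal act simply transitively by isometries. Since $[E_{12},E_{23}]=E_{13}$, the type is III for $m\ge3$.

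Adding translations to this group gives the $m$-variate Gaussians with the Fisher–Rao metric. They are of type III for $m\ge2$, because $E_{12}$ does not commute with translation in the second coordinate. Gaussians with diagonal covariance form a product of hyperbolic planes and are of type II.

## 4 DIMENSION OF INNER PRODUCT MODELS

Section 4.1 gives the obstruction in type III, and Section 4.2 gives the constructions for the other types. Section 4.3 combines them.

### 4.1 Limitation in Type III

**Proposition 4.1.** Let $G$ be of type III. For all large $R$, a ball of radius $CR$ contains a set $Y$ with $|Y|\le e^{CR}$ such that every kernel $k$ on $Y$ with $\|k-d\|_\infty\le cR$ satisfies $\gamma_2(k)\ge e^{cR}$.

Supplement A contains the proof. We construct two random pairs of points that differ by the insertion of a commutator. The insertion increases the distance by a constant factor. A smoothing estimate shows that it barely changes the expectation of any kernel with small $\gamma_2$.

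### 4.2 Approximation in Types I and II

We first approximate the distance at one scale.

**Definition 4.1.** For finite $Y\subset\mathcal Y$ and $0<\xi\le1/2$, let $\Gamma_Y(\xi)$ be the least $\Gamma\ge1$ with the following property. For every $R>0$, every ball $B$ of radius $R$, and every 1-Lipschitz $\phi:[0,\infty)\to[0,R]$, some kernel $k$ on $Y\cap B$ satisfies
$$\|k-\phi(d)\|_\infty\le\xi R,\qquad\gamma_2(k)\le\Gamma R.$$

**Proposition 4.2.** If $G$ is of type II, then $\Gamma_Y(\xi)\le\xi^{-C}$ for every finite $Y\subset G$.

The proof, in Supplement B, needs no formula for the distance. Commutativity lets us move a perturbation of an endpoint to the place on a geodesic where it is cheap.

We next combine the scales. A space has *finite Assouad–Nagata dimension* if, for every $r>0$, it has a partition into sets of diameter at most $Cr$ such that each ball of radius $r$ meets at most $C$ of them. It is *doubling* if each ball is covered by $C$ balls of half the radius.

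**Proposition 4.3.** Let $Y\subset\mathcal Y$ have $n\ge2$ points, and let $0<\eta\le1/2$.

(a) If $\mathcal Y$ has finite Assouad–Nagata dimension, (1) is attained in dimension $C\eta^{-4}\Gamma_Y(c\eta^2)^2\log n$.

(b) If $\mathcal Y$ is doubling, (1) is attained in dimension $\eta^{-C}$.

See Supplement C. Part (b) adapts the coloring argument of Assouad (1983).

### 4.3 Trichotomy Theorem

**Theorem 4.1 (Trichotomy).** For every solvable geometry $G$ there are $c,C,\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $n\ge C$,
$$\begin{aligned}
&\text{type I:}&&K_G(n,\eta)\le\eta^{-C},\\
&\text{type II:}&&c\log n\le K_G(n,\eta)\le\eta^{-C}\log n,\\
&\text{type III:}&&n^c\le K_G(n,\eta)\le n.
\end{aligned}$$

*Proof.* In type I all eigenvalues of all $\operatorname{ad}X$ are imaginary. Balls of radius $r\ge1$ then have volume comparable to a fixed power of $r$ (Guivarc'h, 1973). Hence $G$ is doubling, and Proposition 4.3(b) applies.

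Every solvable geometry has finite Assouad–Nagata dimension (Higes and Peng, 2013, Theorem 5.3). The upper bound in type II thus follows from Propositions 4.2 and 4.3(a).

For the lower bound in type II, take $0\ne U\in\mathfrak g_\alpha$ with $\alpha\ne0$. Conjugating by a contracting element gives $|\exp sU|\le C\log s$ for large $s$. Also $|\exp sU|\ge c\log s$, because $\operatorname{ad}U$ is nonzero and nilpotent while $\|\operatorname{Ad}g\|\le e^{C|g|}$. So the points $\exp(jnU)$, $1\le j\le n$, have mutual distances comparable to $\log n$. Under (1), the rows of $h$ have sup norm at most $C\log n$ and are $c\log n$-separated. A volume comparison in the row space gives $n\le C^K$.

In type III, apply Proposition 4.1 with $R=(\log n)/C$ and $k=-h$. For small $\eta_0$, it combines with (F-3) to give $e^{cR}\le CR\sqrt K$. $\square$

The same bounds hold for $G\times M$ with $M$ a compact Riemannian manifold, so spherical factors are allowed. Indeed, lower bounds are inherited, and both covering properties pass to the product. In Definition 4.1 we round the $M$-coordinate to one of $\xi^{-C}$ points. For each pair of rounded points, $\phi(d)$ is a 1-Lipschitz function of the distance in $G$.

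## 5 DIMENSION RATE FOR POSITIVE DEFINITE MATRICES

Theorem 4.1 does not specify the exponent in type III. We now evaluate it for the matrix spaces of Example 3.3.

**Theorem 5.1 (Lower rate).** For $m\ge3$ and $\kappa\in(0,1)$, there are $c_\kappa,\eta_\kappa>0$ such that, for $0<\eta\le\eta_\kappa$ and all large $n$,
$$K_{\mathrm{SPD}_m}(n,\eta)\ge c_\kappa\,n^{(1-\kappa)\frac{m-2}{m-1}}.$$

**Theorem 5.2 (Upper rate).** For $0<\eta\le1/2$ and $n\ge2$,
$$K_{\mathrm{SPD}_3}(n,\eta)\le C_\eta\sqrt n\,\log^4n.$$

Both are proved in Supplement D. Thus the exponent for $\mathrm{SPD}_3$ tends to exactly $1/2$ as $\eta\to0$, whereas $\mathrm{SPD}_2$ is logarithmic. For large $m$, the required dimension is nearly that of storing the whole distance matrix.

The distance in $\mathrm{SPD}_3$ involves two point–line incidences, and paying for both would give only the trivial exponent 1. The upper bound rests on showing that only one of them is expensive for any given pair.

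## 6 CONCLUSION

A commutator condition decides whether a solvable geometry can be replaced by a low-dimensional inner product. Hyperbolic and mixed-curvature embeddings can be replaced at logarithmic cost. Embeddings in $\mathrm{SPD}_3$, which has dimension 6, can require dimension nearly $\sqrt n$.

Our results concern the existence of features whose score approximates the distance. They do not address training, or scores passed through an unrestricted nonlinear function. The exact exponent for $\mathrm{SPD}_m$ with $m\ge4$ remains open.

---

# Supplementary Material

## A Proof of Proposition 4.1

### A.1 A commutator lengthens a geodesic

Choose nonzero weights $\alpha,\beta$, not positive multiples of each other, with $[\mathfrak g_\alpha,\mathfrak g_\beta]\ne0$. The conditions $\alpha(H)<0<\beta(H)$ define a nonempty open cone in $(\mathfrak g')^\perp$. Choose a unit vector $H$ in this cone at which no nonzero diagonal entry of $\operatorname{ad}$ vanishes. Then $H$ is regular and lies in a Cartan subalgebra, which we take as $\mathfrak h$.

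Put $a=-\alpha(H)$ and $b=\beta(H)$. Replacing $(H,\alpha,\beta)$ by $(-H,\beta,\alpha)$ if necessary, we may assume $0<b\le a$. Choose $U\in\mathfrak g_\alpha$ and $V\in\mathfrak g_\beta$ with $Z=[U,V]\ne0$, and set
$$g_R=\exp(RH)\exp(e^{aR}Z)\exp(RH).$$

**Lemma A.1.** There is $\epsilon>0$ with $|g_R|\ge(2+\epsilon)R$ for all large $R$.

*Proof.* We bound the norm of $g_R$ in a suitable representation from both sides.

*Choice of representation.* By Ado's theorem, $\mathfrak g$ has a faithful finite-dimensional complex representation $E$. Let $E_\lambda$ be the sum of the generalized eigenspaces of $H$ with real part $\lambda$. Then $Z$ acts nilpotently, and $ZE_\lambda\subset E_{\lambda+\theta}$ with $\theta=b-a\le0$.

Take the largest $\lambda$ with $ZE_\lambda\ne0$. Let $\omega$ be the wedge product of a basis of $\bigoplus_{\lambda'>\lambda}E_{\lambda'}$, and let $j$ be its degree. In $\bigwedge^{j+1}E$, the space with largest real part is $\omega\wedge E_\lambda$. It is not killed by $Z$, since $Z(\omega\wedge v)=\omega\wedge Zv$ and $\theta\le0$.

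Replace $E$ by this exterior power and call the representation $\pi$. It integrates to $G$. Let $\mu(X)$ be the largest real part of an eigenvalue of $\pi(X)$, and put $\mu=\mu(H)$. We have arranged that $\pi(Z)E_\mu\ne0$.

*Lower bound.* The block of $\pi(\exp zZ)$ from $E_\mu$ to $E_{\mu+\theta}$ is a nonconstant polynomial in $z$. Its norm is therefore at least $cz$ for large $z$. Multiplying by $\pi(\exp RH)$ on both sides gives
$$\|\pi(g_R)\|\ge R^{-C}e^{(\mu+\theta)R}e^{aR}e^{\mu R}=R^{-C}e^{(2\mu+b)R}.\tag{2}$$

*Upper bound.* Triangularize $\pi$. Rescale the basis so that the strictly triangular part of $\pi(X)$ has norm at most $(b/12)\|X\|$. This changes (2) only by a constant. The function $\mu(X)$ is a maximum of finitely many linear functionals of the orthogonal projection $\bar X$ of $X$ onto $(\mathfrak g')^\perp$.

Suppose a unit-speed path $g(s)$ of length $\ell\le(2+\epsilon)R$ joins $1$ to $g_R$, where $\epsilon\le1$. Put $X=g^{-1}\dot g$. Projecting to the abelianization gives $\int_0^\ell\bar X\,ds=2RH$. Hence $\ell\ge2R$ and
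$$\int_0^\ell\|\bar X-H\|^2ds\le2\ell-4R\le2\epsilon R.$$
Grönwall's inequality and Cauchy–Schwarz now give
$$\log\|\pi(g_R)\|\le\int_0^\ell\big(\mu(X)+b/12\big)\,ds\le\big(2\mu+C\sqrt\epsilon+b/4\big)R.$$
For small $\epsilon$ and large $R$, this contradicts (2). $\square$

### A.2 Averaging hides a small commutator

Let $F$ be the simply connected free nilpotent Lie group on generators $\mathsf u,\mathsf v$, with the same step as $\mathfrak g'$. Put
$$w_z(s,t)=\exp(s\mathsf u)\exp(z[\mathsf u,\mathsf v])\exp(t\mathsf v).$$
Let $s,t$ be independent with a fixed smooth density supported in $[-1,1]$. On $L^2(F)$ define
$$T_zf(p)=\mathbb E f\big(p\,w_z(s,t)\big).$$
The next argument follows the smoothing method of Christ (1985) and Ricci and Stein (1988).

**Lemma A.2.** There is $\sigma>0$ with $\|T_z-T_0\|\le Cz^\sigma$ for small $z>0$.

*Proof.* For $\mathbf z\in\mathbb R^{2M}$, define $\Psi_{\mathbf z}:\mathbb R^{4M}\to F$ by
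$$\Psi_{\mathbf z}=\prod_{l=1}^Mw_{z_{2l-1}}(s_{2l-1},t_{2l-1})\,w_{z_{2l}}(s_{2l},t_{2l})^{-1}.$$
In exponential coordinates this is polynomial in all variables, including $\mathbf z$. Put $J_{\mathbf z}=\det(D\Psi_{\mathbf z}D\Psi_{\mathbf z}^\top)$. Every element of $F$ is a finite product of elements $\exp s\mathsf u$ and $\exp t\mathsf v$. By Sard's theorem, we can therefore fix $M$ so that the polynomial $J_{\mathbf 0}$ is not zero.

Let $A=T_z-T_0$. Then $(AA^*)^M$ is a signed sum, over $\mathbf z\in\{0,z\}^{2M}$, of convolutions with the laws of $\Psi_{\mathbf z}$. The signs sum to zero, and $\|A\|^{2M}=\|(AA^*)^M\|$. It suffices to show that each of these laws is within $Cz^c$ of the law of $\Psi_{\mathbf 0}$ in total variation.

Let $\psi$ be the joint density of the $4M$ variables. Put $\tau=z^{1/3}$ and $\chi=\chi_0(J_{\mathbf 0}/\tau)$, where $\chi_0$ increases smoothly from 0 to 1 on $[1,2]$. The sublevel set estimate for a nonzero polynomial gives
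$$\int(1-\chi)\psi\le C\tau^c.$$

For $\vartheta\in[0,1]$ write $\Psi=\Psi_{\vartheta\mathbf z}$. On the support of $\chi\psi$ we have $J_{\vartheta\mathbf z}\ge\tau-Cz\ge\tau/2$. There the vector field
$$W=D\Psi^\top(D\Psi D\Psi^\top)^{-1}\partial_\vartheta\Psi$$
satisfies $D\Psi\,W=\partial_\vartheta\Psi$, $\|W\|\le Cz/\tau$ and $|\operatorname{div}W|\le Cz/\tau^2$. For smooth $f$ with $|f|\le1$, integration by parts gives
$$\Big|\partial_\vartheta\int f(\Psi)\chi\psi\Big|=\Big|\int f(\Psi)\operatorname{div}(\chi\psi W)\Big|\le Cz/\tau^2.$$
The total variation distance is thus at most $C\tau^c+Cz^{1/3}$. $\square$

### A.3 The hard point set

Let $\Omega=\Psi_{\mathbf 0}([-1,1]^{4M})$, a compact set with nonempty interior. Let $\varphi:F\to G$ be the homomorphism determined by
$$\mathsf u\mapsto U_R=e^{(a-b/4)R}U,\qquad\mathsf v\mapsto V_R=e^{3bR/4}V.$$
The vectors $\operatorname{Ad}(\exp RH)U_R$ and $\operatorname{Ad}(\exp(-RH))V_R$ are bounded in $R$. With $\delta=e^{-bR/2}$ we have $\delta[U_R,V_R]=e^{aR}Z$.

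Define $x(p)=\varphi(p)\exp(-RH)$ and $y(q)=\varphi(q)\exp(RH)$. For $|s|,|t|\le1$, the element $x(p)^{-1}y(pw_z(s,t))$ equals
$$\exp(RH)\exp(z[U_R,V_R])\exp(RH)$$
multiplied on each side by a bounded element. By Lemma A.1,
$$d\big(x(p),y(pw_0)\big)\le2R+C,\qquad d\big(x(p),y(pw_\delta)\big)\ge(2+\epsilon)R-C.\tag{3}$$

For $p\in\Omega$, all points in (3) lie in the ball of radius $CR$ about $1$. Indeed, $\exp sU_R$ and $\exp tV_R$ have length at most $2R+C$ by conjugation. Each element of $\varphi(\Omega)$ is a product of $4M$ such elements, and $\exp(\delta[\mathsf u,\mathsf v])\in\Omega^{-1}\Omega$ for large $R$.

Let $Y$ be a 1-net of this ball, so that $|Y|\le e^{CR}$. Let a hat denote measurable rounding to a nearest point of $Y$. For $p$ uniform on $\Omega$, put
$$e_z=\mathbb E\,k\big(\hat x(p),\hat y(pw_z(s,t))\big).$$
If $\|k-d\|_\infty\le\epsilon R/4$, then (3) gives $e_\delta-e_0\ge\epsilon R/4$ for large $R$.

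Now take an optimal factorization $k=\langle\mathbf a,\mathbf b\rangle$. Fix a compact set $\Omega'$ containing $\Omega w_z(s,t)$ for all $|s|,|t|,|z|\le1$. Then
$$e_z=|\Omega|^{-1}\big\langle 1_\Omega\,\mathbf a\circ\hat x,\ T_z(1_{\Omega'}\,\mathbf b\circ\hat y)\big\rangle_{L^2}.$$
Lemma A.2, applied coordinatewise, gives $|e_\delta-e_0|\le C\delta^\sigma\gamma_2(k)$. Hence $\gamma_2(k)\ge cRe^{\sigma bR/2}$. $\square$

## B Proof of Proposition 4.2

We may assume that $\xi$ is small and the ball is centered at $1$. An error of $C\xi R$ suffices, after rescaling $\xi$. If $R<2$, round to a $\xi R$-net of size at most $\xi^{-C}$ and use (F-2). Assume from now on that $R\ge2$.

### B.1 Coordinates

Group the nonzero weights into rays $\mathbb R_{>0}\alpha_1,\ldots,\mathbb R_{>0}\alpha_\nu$. Let $\mathfrak n_i$ be the sum of the weight spaces on the $i$-th ray. In type II these are commuting ideals, so
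$$G=(N_1\times\cdots\times N_\nu)\rtimes G_0,$$
where $G_0$ has Lie algebra $\mathfrak g_0$. We write $x=x_1\cdots x_\nu x_0$ accordingly. Along a unit-speed curve $z(s)$,
$$z^{-1}\dot z=z_0^{-1}\dot z_0+\sum_i\operatorname{Ad}(z_0^{-1})(z_i^{-1}\dot z_i),\tag{4}$$
and each summand has norm at most $C$.

Let $d_0$ be the intrinsic distance of $G_0$, and regard the weights also as homomorphisms $G\to\mathbb R$. We have $\mathfrak g_0=\mathfrak h+(\mathfrak g_0\cap\mathfrak g')$, and $\mathfrak g'$ acts nilpotently. So for $X\in\mathfrak g_0$, the eigenvalues of $\operatorname{ad}X$ on $\mathfrak g_\alpha$ have real part $\alpha(X)$. In particular $G_0$ is of type I, and hence doubling. Moreover,
$$\|\operatorname{Ad}(g)|_{\mathfrak g_\alpha}\|\le C(1+d_0(1,g))^Ce^{\alpha(g)}\qquad(g\in G_0).\tag{5}$$
To see this, triangularize the action and divide by $e^{\alpha(g)}$. The diagonal entries then have modulus one. Integrating along a geodesic bounds the $j$-th superdiagonal by $C(1+d_0(1,g))^j$.

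By (5), after rescaling $\alpha_i$ we can choose $a_i\in G_0$ with $\alpha_i(a_i)=1$ and $\|\operatorname{Ad}(a_i^{-1})|_{\mathfrak n_i}\|\le1/5$. For $t\in\mathbb Z$, let $\rho_{i,t}$ be the left-invariant Riemannian distance on $N_i$ defined by the norm $\|\operatorname{Ad}(a_i^{-t})X\|$. For fixed $i$ these distances are isometric through automorphisms, and for a constant $\Lambda$,
$$5\rho_{i,t+1}\le\rho_{i,t}\le\Lambda\rho_{i,t+1}.$$
We also have
$$|u|\le C\log\big(1+\rho_{i,0}(1,u)\big)\qquad(u\in N_i).\tag{6}$$
This is clear when $\rho_{i,0}(1,u)\le1$. Otherwise write $u=a_i^j(a_i^{-j}ua_i^j)a_i^{-j}$ with $j=\lceil\log_5\rho_{i,0}(1,u)\rceil$.

By (4) and (5), there is an integer $L$ with $R\le L\le CR$ such that, for $|x|,|y|\le2R$,
$$d_0(1,x_0)\le L,\qquad\alpha_i(x_0)\ge-L,\qquad\rho_{i,L}(x_i,y_i)\le1.\tag{7}$$

### B.2 Stability of the distance

**Lemma B.1.** Suppose that $x_0$ satisfies the first two bounds in (7), that $d(x,y)\le5R$, and that $|t|\le L$. Suppose also that $t=-L$ or $\rho_{i,t}(x_i,y_i)\ge1/2$. If $\tilde x$ is obtained from $x$ by moving $x_i$ a $\rho_{i,t}$-distance at most $\tau$, then
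$$d(\tilde x,y)\le d(x,y)+C\log(1+R^C\tau).$$

*Proof.* We first find a point $z$ on a minimizing geodesic from $x$ to $y$ with
$$\rho_{i,t}(x_i,z_i)\le1/2,\qquad\alpha_i(z_0)\ge t-C\log R.\tag{8}$$
If $t=-L$, take $z=x$. Otherwise follow the geodesic until $\rho_{i,t}(x_i,z_i)$ first equals $1/2$. At some moment of this initial segment, the $\rho_{i,t}$-speed of $z_i$ is at least $1/(10R)$. Along the geodesic $d_0(1,z_0)\le CR$. So by (4) and (5), this speed is at most
$$C\|\operatorname{Ad}(a_i^{-t}z_0)|_{\mathfrak n_i}\|\le R^C\max_\lambda e^{\lambda(\alpha_i(z_0)-t)},$$
where $\lambda>0$ ranges over the finitely many numbers for which $\lambda\alpha_i$ is a weight. This proves (8).

Put $g=\tilde x_ix_i^{-1}$, so that $gx=\tilde x$. Then
$$d(\tilde x,y)\le d(gx,gz)+d(gz,z)+d(z,y)=d(x,y)+|z^{-1}gz|.$$
Since $N_i$ commutes with every other $N_j$,
$$z^{-1}gz=z_0^{-1}w^{-1}(x_i^{-1}\tilde x_i)\,w\,z_0,\qquad w=x_i^{-1}z_i.$$
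By (8), conjugation by $w$ is $C$-Lipschitz for $\rho_{i,t}$. By (5) and (8), the map $u\mapsto z_0^{-1}uz_0$ is $R^C$-Lipschitz from $\rho_{i,t}$ to $\rho_{i,0}$. Now apply (6). $\square$

### B.3 Construction of the kernel

Round each $x_0$ to a $\xi R$-net of the $d_0$-ball of radius $L$. This net has at most $\xi^{-C}$ points, and distances change by at most $2\xi R$. We work with the rounded points from now on.

Define $E_{i,t}(x,y)\in\{0,1\}$ as follows. Round $x_i$ and $y_i$ to a 1-net for $\rho_{i,t}$, and set $E_{i,t}=1$ if the rounded points are within distance 3. By (F-1) and (F-2), $\gamma_2(E_{i,t})\le C$. Moreover,
$$\rho_{i,t}(x_i,y_i)\le1\ \Longrightarrow\ E_{i,t}=1\ \Longrightarrow\ \rho_{i,t}(x_i,y_i)\le5.$$
So $E_{i,t}$ is nondecreasing in $t$, and it equals 1 for $t\ge L$.

Put $\ell=\lceil\xi R\rceil$ if $R\ge\xi^{-2}$, and $\ell=1$ otherwise. Partition the pairs $(x,y)$ into *classes* by recording, for each $i$, the first level among $-L,-L+\ell,-L+2\ell,\ldots$ at which $E_{i,t}=1$. There are at most $\xi^{-C}$ classes. The indicator of a class is a product of $\nu$ factors, each a kernel $E_{i,t}$ or a difference of two. It therefore has $\gamma_2\le C$.

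Fix a class. Let $t_i$ be the level preceding the recorded one, or $-L$ if there is none. Throughout the class,
$$\rho_{i,t_i}(x_i,y_i)\le5\Lambda^\ell,\qquad\text{and}\qquad t_i=-L\ \text{ or }\ \rho_{i,t_i}(x_i,y_i)>1.$$
We assign labels to points so that, within the class, the two labels determine $d$ up to $C\xi R$.

*Case $R\ge\xi^{-2}$.* Label $x$ by $x_0$. Take two pairs $(x,y)$ and $(\tilde x,\tilde y)$ of the class with the same labels. Translate the second by an element of $N_1\times\cdots\times N_\nu$ so that $\tilde y=y$. Then $\rho_{i,t_i}(x_i,\tilde x_i)\le10\Lambda^\ell$. Applying Lemma B.1 once for each $i$ gives
$$d(\tilde x,\tilde y)\le d(x,y)+C(\ell+\log R)\le d(x,y)+C\xi R.$$

*Case $R<\xi^{-2}$.* Let $\tau=\xi R^{-C}$, with $C$ as in Lemma B.1. Label $x$ by $x_0$ and by the roundings of the $x_i$ to $\tau$-nets for $\rho_{i,t_i}$. Two pairs of the class with equal labels are connected by $2\nu$ moves of size at most $2\tau$. If $t_i\ne-L$, the inequality $\rho_{i,t_i}\ge1/2$ persists during these moves. By Lemma B.1 the distance increases by at most $C\xi$.

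In both cases the intermediate distances are at most $4R+C\xi R\le5R$, as the lemma requires, and the two pairs may be interchanged. In both cases a label of $x$ occurs within the class together with at most $\xi^{-C}$ labels of $y$.

For each pair of labels that occurs, record the value of $\phi(d)$ at one representative pair, and record zero elsewhere. By (F-2) this kernel has $\gamma_2\le\xi^{-C}R$. Multiply it by the indicator of the class and sum over the classes. $\square$

## C Proof of Proposition 4.3

Let $\zeta=c\eta\le1/8$. For $j\in\mathbb Z$ put $\psi_j(d)=\min(d,2^j)-\min(d,2^{j-1})$, so that $\sum_j\psi_j(d)=d$.

### C.1 Part (a)

*One scale.* Put $\Gamma=\Gamma_Y(c\zeta^2)$. Given $r$, let $\{A_p\}$ be the Assouad–Nagata partition restricted to $Y$. Let $A_p'$ be the $r$-neighborhood of $A_p$ in $Y$, which lies in a ball of radius $Cr$. On $A_p'$, the kernel $(r-d)_+$ is within $\zeta^2r/2$ of some $\langle\mathbf a_p,\mathbf b_p\rangle$ with squared norms at most $C\Gamma r$.

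Each point lies in at most $C$ of the sets $A_p'$. The vectors $\bigoplus_p1_{A_p}\mathbf a_p$ and $\bigoplus_p1_{A_p'}\mathbf b_p$ therefore give the same approximation on all of $Y$, with squared norms at most $C\Gamma r$. Since
$$\psi_j(d)=2^{j-1}-(2^j-d)_++(2^{j-1}-d)_+,$$
we obtain kernels $k_j=\langle\mathbf a_j,\mathbf b_j\rangle$ with
$$\|k_j-\psi_j(d)\|_\infty\le\zeta^22^j,\qquad\|\mathbf a_j\|^2,\|\mathbf b_j\|^2\le C\Gamma2^j.$$

*Smoothing.* Take the partition of $Y$ at scale $r=c\zeta2^j$, and choose a representative of each part. Let $\mu_x^j$ be the probability vector that gives the representative of $A_p$ weight proportional to $(1-d(x,A_p)/r)_+$. It is supported within $\zeta2^j$ of $x$. Fix $x\ne y$, and write $d=d(x,y)$ and $\Delta_j=\mu_x^j-\mu_y^j$. Then
$$\|\Delta_j\|_1\le\theta_j:=\min\Big(2,\frac{Cd}{\zeta2^j}\Big),\qquad\sum_j2^j\theta_j^2\le\frac{Cd}\zeta.\tag{9}$$

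Put $Q_j=-\frac12\Delta_j^\top k_j\Delta_j$. If $2^j\le4d$, then $|Q_j-\psi_j(d)|\le C\zeta2^j$, because $\psi_j$ is 1-Lipschitz and $\psi_j(0)=0$. If $2^j>4d$, then $\psi_j$ vanishes at $d$ and on all pairs in the support of $\Delta_j$. In that case $|Q_j|\le\zeta^22^j\theta_j^2$. By (9),
$$\Big|\sum_jQ_j-d\Big|\le C\zeta d.\tag{10}$$

*Projection.* Fix $o\in Y$, and define
$$\mathbf a(x)=\bigoplus_j\sum_{z\in Y}(\mu_x^j-\mu_o^j)(z)\,\mathbf a_j(z).$$
Define $\mathbf b$ in the same way. Write $\Delta\mathbf a=\mathbf a(x)-\mathbf a(y)$ and $\Delta\mathbf b=\mathbf b(x)-\mathbf b(y)$. By (9) these sums converge, and
$$\sum_jQ_j=-\tfrac12\langle\Delta\mathbf a,\Delta\mathbf b\rangle,\qquad\|\Delta\mathbf a\|^2,\|\Delta\mathbf b\|^2\le C\Gamma d/\zeta.$$

The Johnson–Lindenstrauss lemma gives a linear map $\Pi$ into dimension $K'\le C\Gamma^2\zeta^{-4}\log n$ that preserves all the numbers $\|\Delta\mathbf a\pm\Delta\mathbf b\|^2$ within a factor $1\pm\zeta^2/\Gamma$. By polarization and (10), the kernel $h=\frac12\langle\Pi\Delta\mathbf a,\Pi\Delta\mathbf b\rangle$ satisfies $|h+d|\le C\zeta d\le\eta d$. It is symmetric and has rank at most $2K'+2$. $\square$

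### C.2 Part (b)

Let $Y_j$ be a $\zeta2^j/4$-net of $Y$. Define $\mu_x^j$ as above, using $r=\zeta2^j/4$, the Voronoi cells of $Y_j$, and their centers as representatives. Doubling gives (9). It also lets us color $Y_j$ with $\zeta^{-C}$ colors so that distinct points within distance $2^{j+2}/\zeta$ have different colors.

Let $\mathbf e_q$ be the basis vector indexed by the color of $q$. For $p,q\in Y_j$ put
$$\mathbf b_j(q)=2^{j/2}\mathbf e_q,\qquad\mathbf a_j(p)=2^{-j/2}\sum_{q\in Y_j:\ d(p,q)\le2^{j+1}/\zeta}\psi_j(d(p,q))\,\mathbf e_q.$$
Then $\|\mathbf a_j\|_\infty,\|\mathbf b_j\|_1\le2^{j/2}$. The kernel $k_j=\langle\mathbf a_j,\mathbf b_j\rangle$ equals $\psi_j$ at distances up to $2^{j+1}/\zeta$. The proof of (10) thus applies to the scales $2^j>\zeta d$. The remaining scales contribute at most $C\zeta d$ in total, so (10) holds.

Now define $\mathbf a,\mathbf b$ as before, except that scales congruent modulo $L$ are added in the same block of coordinates. The new cross terms are at most
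$$\sum_{|j-j'|\ge L}2^{(j+j')/2}\theta_j\theta_{j'}\le CL2^{-L/2}d/\zeta,$$
because $2^{j/2}\theta_j\le C\sqrt{d/\zeta}\;2^{-|j-\log_2(d/\zeta)|/2}$. For $L=\lceil C\log(1/\zeta)\rceil$ this is at most $\zeta d$. Hence $h=\frac12\langle\Delta\mathbf a,\Delta\mathbf b\rangle$ satisfies (1) and has rank at most $\eta^{-C}$. $\square$

## D Dimension Rate

### D.1 Proof of Theorem 5.1

For a unit vector $\mathbf e$ and large $\Delta$, put $P_{\mathbf e}=I+(\Delta^2-1)\mathbf e\mathbf e^\top$ and $R=2\log\Delta$. Computing the trace and determinant of $P_{\mathbf e}P_{\mathbf f}$ on a plane containing $\mathbf e,\mathbf f$ gives
$$d(P_{\mathbf e},P_{\mathbf f}^{-1})^2=2R^2+2r^2,\qquad2\cosh r=2+(\Delta-\Delta^{-1})^2\langle\mathbf e,\mathbf f\rangle^2.\tag{11}$$
The same computation for $P_{\mathbf e}^{-1}P_{\mathbf e'}$ gives $d(P_{\mathbf e},P_{\mathbf e'})\le C$ when $\|\mathbf e-\mathbf e'\|\le1/\Delta$.

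Let $Y$ consist of the matrices $P_{\mathbf e}^{\pm1}$ with $\mathbf e$ in a $1/\Delta$-net of the sphere. Taking $\Delta=cn^{1/(m-1)}$ ensures $|Y|\le n$. Let $h$ have rank $K$ and satisfy (1). Extend it to all unit vectors by rounding.

Put $\delta=\Delta^{\kappa-1}$. Draw $\mathbf x,\mathbf y\in[0,1]^{m-2}$ and $z\in[0,1]$ uniformly. For $0\le j\le m$, let $\mathbf e$ and $\mathbf f$ be the normalizations of
$$(1,\mathbf x,z)\qquad\text{and}\qquad(j\delta-z-\langle\mathbf x,\mathbf y\rangle,\ \mathbf y,\ 1).$$
Let $h_j$ be the expectation of $h(P_{\mathbf e},P_{\mathbf f}^{-1})$, and put $S=\sum_{j=0}^m(-1)^j\binom mjh_j$.

By (11), the distance is $\sqrt2R$ for $j=0$, and $\sqrt{2+2\kappa^2}\,R+O(1)$ for $j\ge1$. The coefficients with $j\ge1$ sum to $-1$. Hence $|S|\ge c\kappa^2R$ when $\eta\le c\kappa^2$ and $R$ is large.

An optimal factorization of $h$ gives
$$h_j=\int\big\langle\mathbf A(\mathbf x,z),\mathbf B(\mathbf y,j\delta-z-\langle\mathbf x,\mathbf y\rangle)\big\rangle\,d\mathbf x\,d\mathbf y\,dz,$$
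where $\mathbf A,\mathbf B$ are supported in fixed boxes and $\|\mathbf A\|_2\|\mathbf B\|_2\le C\gamma_2(h)$. Taking Fourier transforms in the last variable,
$$S=\int(1-e^{2\pi i\omega\delta})^m\iint\hat{\mathbf A}(\mathbf x,\omega)^\top\hat{\mathbf B}(\mathbf y,\omega)\,e^{-2\pi i\omega\langle\mathbf x,\mathbf y\rangle}\,d\mathbf x\,d\mathbf y\,d\omega.$$
By Plancherel's theorem, the inner integral is at most $|\omega|^{-(m-2)/2}\|\hat{\mathbf A}(\cdot,\omega)\|_2\|\hat{\mathbf B}(\cdot,\omega)\|_2$ in absolute value. Also $|1-e^{2\pi i\omega\delta}|^m\le C|\omega\delta|^{(m-2)/2}$. With Cauchy–Schwarz and (F-3),
$$c\kappa^2R\le|S|\le C\delta^{(m-2)/2}\gamma_2(h)\le C\delta^{(m-2)/2}R\sqrt K.$$
Thus $K\ge c\kappa^4\Delta^{(1-\kappa)(m-2)}$. $\square$

### D.2 Proof of Theorem 5.2

By Proposition 4.3(a), it suffices to prove $\Gamma_Y(\xi)\le C_\xi n^{1/4}\log^{3/2}n$. As before, an error of $C\xi R$ is enough. Center the ball at $I$. If $R\le1/\xi$, round to a net of size $C_\xi$. Assume $R>1/\xi$, so that bounded errors are at most $C\xi R$.

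*Reduction to four quantities.* Let $P$ have eigenvalues $p_1\ge p_2\ge p_3$ and orthonormal eigenvectors $\mathbf e_i$. Let $Q$ have $q_j$ and $\mathbf f_j$ likewise. Put
$$s=\|\mathbf e_1\times\mathbf f_1\|,\quad t=\|\mathbf e_3\times\mathbf f_3\|,\quad u=|\langle\mathbf e_3,\mathbf f_1\rangle|,\quad v=|\langle\mathbf e_1,\mathbf f_3\rangle|.$$
We have $\operatorname{tr}(P^{-1}Q)=\sum_{i,j}(q_j/p_i)\langle\mathbf e_i,\mathbf f_j\rangle^2$, and $q_j/p_i$ increases in $i$ and decreases in $j$. The trace is therefore comparable to
$$\max_{i,j}\ \frac{q_j}{p_i}\sum_{i'\ge i,\ j'\le j}\langle\mathbf e_{i'},\mathbf f_{j'}\rangle^2.$$
The inner sum lies in $[1,3]$ for $i\le j$. It equals $s^2,t^2,u^2$ for $(i,j)=(2,1),(3,2),(3,1)$, respectively. Thus
$$\lambda_{\max}(P^{-1}Q)\asymp\max\Big(\frac{q_1}{p_2}s^2,\ \frac{q_2}{p_3}t^2,\ \frac{q_1}{p_3}u^2,\ \max_i\frac{q_i}{p_i}\Big).$$
Since $p_1/p_3\le e^{2R}$, replacing each of $s,t,u$ by its maximum with $e^{-R}$ leaves the right side unchanged.

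Interchanging $P$ and $Q$ gives the smallest eigenvalue, with $v$ in place of $u$. The determinant then gives the middle one. Write $[z]=\log\max(z,e^{-R})$. We conclude that $d(P,Q)$ is within $O(1)$ of a nonnegative $C$-Lipschitz function of the numbers $\log p_i$, $\log q_j$, $[s]$, $[t]$, $[u]$ and $[v]$.

*Two inequalities.* We claim that
$$|u-v|\le2st,\qquad st\le u+v.$$
For the first, choose the signs of the eigenvectors so that $\|\mathbf e_1-\mathbf f_1\|\le\sqrt2s$ and $\|\mathbf e_3-\mathbf f_3\|\le\sqrt2t$, and expand $\langle\mathbf e_1-\mathbf f_1,\mathbf e_3-\mathbf f_3\rangle$. For the second, assume $s>0$. The line spanned by $\mathbf e_1\times\mathbf f_1$ makes angles with $\mathbf e_3$ and $\mathbf f_3$ whose sines are $u/s$ and $v/s$. The triangle inequality for these sines gives $t\le(u+v)/s$. Consequently
$$w:=\max(u,v)\asymp\max(u,st).\tag{12}$$

*Tests of bounded norm.* Let $S,T,U\in(0,1]$ satisfy $U\ge ST$. Call a pair *close* if $s\le S$, $t\le T$ and $u\le U$. We construct a 0–1 kernel $E$ with $\gamma_2(E)\le C$ such that
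$$\text{close}\ \Longrightarrow\ E=1\ \Longrightarrow\ s\le CS,\ t\le CT,\ u\le CU.\tag{13}$$

Round $\mathbf e_1,\mathbf f_1$ to an $S$-net of the sphere and $\mathbf e_3,\mathbf f_3$ to a $T$-net, denoting the results by hats. Label the row $P$ and the column $Q$ by
$$\big(\hat{\mathbf e}_1,\hat{\mathbf e}_3,\lfloor\langle\mathbf e_3,\hat{\mathbf e}_1\rangle/U\rfloor\big)\qquad\text{and}\qquad\big(\hat{\mathbf f}_1,\hat{\mathbf f}_3,\lfloor\langle\mathbf f_1,\hat{\mathbf f}_3\rangle/U\rfloor\big).$$
Set $E=1$ when some close pair has these labels. In that case there are signs $\sigma,\sigma'$, depending only on the labels, with $\|\mathbf f_1-\sigma\hat{\mathbf e}_1\|\le CS$ and $\|\mathbf e_3-\sigma'\hat{\mathbf f}_3\|\le CT$. Expanding the inner product of these two differences gives
$$\langle\mathbf e_3,\mathbf f_1\rangle=\sigma\langle\mathbf e_3,\hat{\mathbf e}_1\rangle+\sigma'\langle\mathbf f_1,\hat{\mathbf f}_3\rangle-\sigma\sigma'\langle\hat{\mathbf e}_1,\hat{\mathbf f}_3\rangle+O(ST).$$
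So the labels determine $u$ within $CU$, which proves (13). Given a row label, there are at most $C$ choices of $\hat{\mathbf f}_1$ and $\hat{\mathbf f}_3$. The same identity then leaves at most $C$ choices for the last entry of the column label. By (F-2), $\gamma_2(E)\le C$.

*Partition of the pairs.* Use all these tests with $S,T,U\in\{e^{-j\xi R}:0\le j\le\lceil1/\xi\rceil\}$ and $U\ge ST$. Also round the log-eigenvalues to multiples of $\xi R$. The outcomes partition the pairs into at most $C_\xi$ classes, whose indicators have $\gamma_2\le C_\xi$.

Within a class, $[s]$, $[t]$ and $[w]$ vary by at most $C\xi R$. Indeed, given one pair, choose the smallest levels $S\ge s$, $T\ge t$ and $U\ge\max(u,ST)$. Every other pair of the class passes this test. By (12) and (13), its three values exceed those of the first pair by at most $C\xi R$.

On a fixed class, $\phi(d)$ is therefore within $C\xi R$ of $\Phi([u],[v])$, where $\Phi$ is $C$-Lipschitz with values in $[0,R]$. Since $w$ equals $u$ or $v$,
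$$\Phi([u],[v])=\Phi([u],[w])+\Phi([w],[v])-\Phi([w],[w]).$$
Replace $[w]$ by a constant on the class. What remains is a function of $u$ plus a function of $v$. Up to an error $C\xi R$, it is a combination of $C/\xi$ threshold kernels $1\{u\le\tau\}$ and $1\{v\le\tau\}$, with coefficients at most $CR$ in absolute value.

*Threshold kernels.* A row of $1\{u\le\tau\}$ is the indicator of a band on the sphere, evaluated at the $n$ points $\mathbf f_1$. Any $j$ bands divide the sphere into $O(j^2)$ membership classes. For a set system with this property, Chazelle and Welzl (1989) give an ordering of the $n$ points in which each set is a union of $O(\sqrt n\log n)$ intervals.

Each row is thus a disjoint union of $O(\sqrt n\log^2n)$ dyadic intervals, while each column lies in $O(\log n)$ dyadic intervals. Using the dyadic intervals as coordinates gives $\gamma_2\le Cn^{1/4}\log^{3/2}n$. The kernels $1\{v\le\tau\}$ are the transposes and obey the same bound. Multiplying by the class indicators and summing completes the proof. $\square$
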